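# An Iterated-Logarithm Hierarchy for Uniform Tail Certification from Adaptively Logged Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for the upper tail of a policy's loss are often built from a confidence band for its loss CDF. The PAC-Bayes band of Bourigault (2026) pays a logarithmic factor for uniformity over thresholds, which is avoidable for i.i.d. logs. We determine the price of uniformity when the logging policy adapts to earlier rounds. The setting is a contextual bandit whose importance weights are at most $W$ and have conditional second moment at most $V\ge2$. Each of $n\ge W^3/V^2$ records stores a context, an action, a loss, the propensities at that context, and a time label with $r$ possible values. Nothing else is known about the order of the records or about the logger. For fixed $r$ and sufficiently large $W/V$, the minimax uniform CDF error over pairs of environment and logger is of order

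$$\sqrt{V\log^{(r)}(W/V)/n},$$

where $\log^{(r)}$ is the $r$-fold iterated logarithm. Thus no procedure that ignores time order can remove the logarithm, and reaching the i.i.d. rate takes $(1+o(1))\log^*(W/V)$ label values. The lower bound also applies to Value-at-Risk certificates that are simultaneous over upper-tail levels. The matching estimator has a posterior-uniform PAC-Bayes guarantee.

## 1 Introduction

Deployed decision systems record latencies, costs and failures. Before replacing such a system, an operator may want to know how often a new policy would exceed a loss budget. If the budget or tail level is chosen after the data have been inspected, the guarantee must hold at all thresholds at once.

Bourigault [1] gives such a guarantee for logged contextual bandits. The main VaR certificate of that paper inverts a PAC-Bayes band for the importance-weighted CDF. For one policy at fixed confidence, the band has leading radius of order $\sqrt{V\log N/n}$, where $N$ is the size of a threshold grid and grows at least as fast as $nW$. The accompanying lower bound has order $\sqrt{V/n}$.

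For the i.i.d. logs assumed in [1], empirical-process methods remove the grid factor (see [3] and Proposition 1). However, the grid argument has an advantage over those methods. It needs only a conditional Bernstein inequality, so it remains valid when the logging policy is updated from its own feedback. We ask whether any band with this robustness can avoid the logarithm. The answer depends on how much of the time order the log retains.

**Contributions.** Our results concern adaptive loggers with bounded weights and bounded conditional second moments, whose propensities are known only at the logged contexts.

(i) We prove a lower bound for every estimator that sees time through an $r$-valued label. For fixed $r$ and large $W/V$, it exceeds the i.i.d. rate by a factor of order $\sqrt{\log^{(r)}(W/V)}$.

(ii) We construct a PAC-Bayes band that attains this rate when $n\ge W^3/V^2$.

(iii) We transfer both results to VaR certificates that are simultaneous over levels, using the inverse-slope condition of [1] for the upper bound.

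## 2 Tail certification from adaptively logged feedback

In round $t$, a logger chooses a policy $\pi_{0,t}$ using the earlier rounds. A fresh context $X_t$, an action $A_t\sim\pi_{0,t}(\cdot\mid X_t)$ and a loss $Y_t$ follow. The environment does not change, so a target policy $\pi$ has one fixed loss CDF $F$. We assume

$$w_t=\frac{\pi(A_t\mid X_t)}{\pi_{0,t}(A_t\mid X_t)}\le W,\qquad \mathbb E[w_t^2\mid\text{past}]\le V,$$

with the logger supporting every action of $\pi$. Write $\Gamma=W/V$.

The analyst assigns one of $r$ labels to each round in advance and receives the labelled records in no particular order. The case $r=1$ covers all estimators that are symmetric in the records. These include the smoothed estimator of [1], its clipped and self-normalized versions, and doubly robust versions fitted on a random split.

Define

$$\ell_0(x)=x,\qquad \ell_{k+1}(x)=\max\{1,\log_2\ell_k(x)\},\qquad \log^*x=\min\{k\ge1:\ell_k(x)=1\}.$$

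Let $\mathcal E_r$ be the infimum of the bounds on $\sup_y|\widehat F(y)-F(y)|$ that can be guaranteed with probability $3/4$. The labelling and estimator may depend on $n,V,W$, the context and action sets, and the target. The guarantee must hold for every such problem, every environment and every admissible logger.

**Theorem 1** (Main result; exact forms in Appendix C). *There are universal constants $c,C>0$ such that, if $2\le V\le W$, $n\ge V\Gamma^3$ and $\ell_r(\Gamma)\ge64$, then*

$$c^r\sqrt{\frac{V\ell_r(\Gamma)}n}\;\le\;\mathcal E_r\;\le\;C\sqrt{\frac{V\ell_r(\Gamma)}n}.$$

*The upper bound does not need the condition $\ell_r(\Gamma)\ge64$.*

For example, take $V=2$ and $W=n^{1/3}$. Without time labels the optimal error has order $\sqrt{\log n/n}$, which is the order of the radius in [1] at bandwidth $1/n$. Recording which half of the run each record came from reduces it to $\sqrt{\log\log n/n}$. Three labels reduce it to $\sqrt{\log\log\log n/n}$.

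## 3 The cost of discarding time order

An unordered log lets a logger conceal a range of losses after it has already been sampled. Suppose that the range has slightly too much probability. During a short phase, the logger gives small propensity to some of the contexts that produce those losses. It chooses how many so that, over the whole run, the count of ordinary records shows no excess. All evidence about the excess is then carried by a few heavily weighted records.

The logger can therefore decide what to conceal as it goes. It walks down a binary tree of loss ranges and conceals one small perturbation at each step. It chooses its direction so that the concealed perturbations add up at the final threshold, while the path itself looks uniformly random. The weight bound permits a tree of depth proportional to $\log\Gamma$.

A second label forces the logger to conceal the same perturbations twice. It uses its first path to encode a second tree, and walks down that tree during the second period. A path of length $D$ can encode a tree of depth proportional to $\log D$, so each label takes one more logarithm.

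The estimator exploits the same structure. Each block of rounds records where its own large weights fell and passes a coarser threshold grid to the next block. That grid is fixed before the next block begins, so the logger cannot adapt it to that block's noise.

## 4 Limitations and scope

The lower bound needs both adaptivity and uniformity over thresholds. It does not apply to the i.i.d. model of [1] or to a single prespecified VaR level (Proposition 1). The worst-case logger is tailored to the environment, and the context set is large. The analyst cannot evaluate past logging policies at other contexts, and we do not determine the rate when this is possible.

The two bounds differ by a factor exponential in $r$, and we claim that they match only for $n\ge V\Gamma^3$. The constants are not optimized and the lower bound requires very large $\Gamma$. The results concern the possible form of a certificate and do not predict gains at practical sample sizes.

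## Supplementary material overview

Section A discusses earlier work, Section B defines the model, Section C states the results, and Section D proves them.

## A Related work

**Off-policy CDF bands.** Bands for i.i.d. logs appear in [3, 4], and the posterior-uniform formulation used here is from [1]. Waudby-Smith et al. [5] and Mineiro and Howard [6] allow adaptive data. Their bands use union bounds over thresholds and carry logarithmic factors. They are also uniform in time, which ours is not. We know of no earlier result showing that a threshold factor is necessary for all symmetric estimators of a fixed CDF, or quantifying how time labels remove it.

**Information lost by reducing a log.** Bourigault and Bourigault [2] show that keeping only weighted CDF indicators can increase the sample size needed for certification. Their model is i.i.d. and their threshold is fixed. We keep every record intact and discard only the order, which carries no information in an i.i.d. model.

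**Binary-search adversaries.** Adaptive binary search is a known obstruction to uniform convergence over thresholds. It is used for martingale laws of large numbers [7], for sampling from streams [8], and under smoothness constraints [9]. Our tree walk builds on this idea. In those settings the adversary changes the population. Here the population is fixed before the first round and the analyst may use any estimator. The additional ingredients are the cancellation (7) and the encoding of one tree along a path of another.

**Round hierarchies.** Iterated logarithms describe the value of interaction in communication complexity [10] and best-arm identification [11]. Our shrinking grids resemble the elimination schedules used there, although our analyst has no control over data collection. Poissonization, maximal coupling and dyadic chaining are used in their standard forms.

## B Formal setup

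An environment consists of a context law and a loss kernel on $[0,B]$, with finitely many actions. A logger chooses $\pi_{0,t}$ as a function of a private seed and the earlier records, which together generate $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the triple $(X_t,A_t,Y_t)$ is drawn from the environment and $\pi_{0,t}$. The record is

$$Z_t=\big(X_t,A_t,Y_t,\pi_{0,t}(\cdot\mid X_t)\big).$$

For a fixed map $\lambda:[n]\to[r]$, the *labelled log* is the multiset $\{(\lambda(t),Z_t):t\le n\}$. Label classes need not be intervals.

Target policies $\pi_\theta$ are jointly measurable. They have weights $w_{\theta,t}$, CDFs $F_\theta$, and quantiles $Q_p(\theta)=\inf\{y:F_\theta(y)\ge p\}$. We omit $\theta$ when there is one target.

**Assumption 1** (Per-round coverage). There are known constants $W$ and $V(\theta)\in[1,W]$ such that, for all $t$ and $\theta$, almost surely,

$$\pi_\theta\ll\pi_{0,t},\qquad w_{\theta,t}\le W,\qquad \mathbb E[w_{\theta,t}^2\mid\mathcal F_{t-1}]\le V(\theta).$$

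Put $\Gamma=W/\inf_\theta V(\theta)$ and $\ell_k=\ell_k(\Gamma)$. For bounded $g$, the assumption gives

$$\mathbb E[w_{\theta,t}\,g(Y_t)\mid\mathcal F_{t-1}]=\int g\,dF_\theta.\tag{1}$$

**Assumption 2** (Inverse slope [1] on a set of levels $\mathcal P$). For all $\theta$, $p\in\mathcal P$ and $y\in[0,B]$, we have $Q_p(\theta)\le y+(p-F_\theta(y))_+/m$.

The letter $C$ denotes a universal constant that may change between occurrences.

## C Certificate results

### C.1 A lower bound for all estimators

**Theorem 2** (Lower bound with $r$ time labels). *There is a universal $c\in(0,1)$ with the following property. Let $2\le V\le W\le n$, $\ell_r\ge64$ and $\alpha\in[\Gamma^{-1/8},1]$. There is a problem with two actions, finitely many equally likely contexts, $B=1$ and one deterministic target such that, for every $\lambda:[n]\to[r]$ and every possibly randomized estimator $\widehat F$ based on the labelled log, some environment and logger satisfying Assumption 1 give*

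$$\mathbb P\left(\sup_{y\in[1-\alpha,1]}|\widehat F(y)-F(y)|\ge c^r\sqrt{\frac{V\ell_r}n}\right)\ge\frac13 .$$

*In this environment the target loss has a density between $1/2$ and $3/2$ on $[0,1]$, equal to $1$ on $[0,1-\alpha]$.*

*Proof.* See Section D.1.

### C.2 A matching PAC-Bayes band

Assume $n\ge2^r$. Divide the rounds into $r$ consecutive blocks and label each round by its block. Block $k<r$ has $n_k=\lfloor n2^{-(r-k+1)}\rfloor$ rounds, and block $r$ has the remaining $n_r$. Thus $n_k\ge n2^{-(r-k+2)}$ for all $k$.

Fix $\theta$. For an interval $I$, let

$$\widehat P_k(I)=\frac1{n_k}\sum_{t\in\text{block }k}w_t\mathbb 1\{Y_t\in I\},\qquad \widehat S_k(I)=\sum_{t\in\text{block }k}w_t^2\mathbb 1\{Y_t\in I\}.$$

Set $K_k=\lceil16^{r-k}\ell_k\rceil$ for $k<r$, and $K_r=1$. Starting from $\mathcal G_0=[-1,B]$, let $\mathcal G_k$ consist of those points

$$\min\big\{y\in\mathcal G_{k-1}:\widehat S_k((-1,y])\ge j\widehat S_k(\mathbb R)/K_k\big\},\qquad 0\le j<K_k,$$

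that exist. The grids are nested, all contain $-1$, and $\mathcal G_r=\{-1\}$. Write $[y]_k$ for the largest point of $\mathcal G_k$ not exceeding $y$. The estimator is

$$\widehat F_\theta(y)=\sum_{k=1}^r\widehat P_k\big(([y]_k,[y]_{k-1}]\big),\qquad y\in[0,B].\tag{2}$$

For $r=1$ this is the ordinary importance-weighted CDF.

**Theorem 3** (Posterior-uniform band). *Suppose that Assumption 1 holds and $n\ge2^r$. Fix a prior $\rho_0$ and put $L_\rho=\mathrm{KL}(\rho\|\rho_0)+\log(2/\delta)$. With probability at least $1-\delta$, every posterior $\rho$ satisfies*

$$\mathbb E_\rho\|\widehat F_\theta-F_\theta\|_\infty\le \mathrm{rad}(\rho):=C\sqrt{\frac{\mathbb E_\rho V(\theta)\,(\ell_r+L_\rho)}n}+C\,\frac{2^rW(\ell_1+r+L_\rho)}n .$$

*Proof.* See Section D.2.

### C.3 Consequences and boundaries

**Corollary 1** (VaR at all levels).

*(a) Under Assumptions 1 and 2, put $\widehat Q_p(\theta)=\inf_{y\in[0,B]}\{y+(p-\widehat F_\theta(y))_+/m\}$. On the event of Theorem 3, every $\rho$ satisfies*

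$$\mathbb E_\rho\sup_{p\in\mathcal P}|\widehat Q_p(\theta)-Q_p(\theta)|\le\mathrm{rad}(\rho)/m.$$

*(b) In the setting of Theorem 2, every estimator of the quantile curve has, for some environment and logger,*

$$\sup_{1-\alpha<p<1}|\widehat Q_p-Q_p|\ge\tfrac23c^r\sqrt{V\ell_r/n}$$

*with probability at least $1/3$. Assumption 2 holds there at all levels with $m=1/2$.*

**Corollary 2** (Number of labels). *Theorem 1 holds. Moreover, let $V\ge2$ and $n\ge V\Gamma^3$, and fix a sufficiently large constant $C_0$. As $\Gamma\to\infty$, the least $r$ with $\mathcal E_r\le C_0\sqrt{V/n}$ is $(1+o(1))\log^*\Gamma$.*

**Proposition 1** (Two cases without a logarithm). *Let $\widehat F$ be the ordinary importance-weighted CDF of one target, under Assumption 1.*

*(a) If the logging policies are fixed in advance, then $\mathbb E\|\widehat F-F\|_\infty\le4\sqrt{V/n}$.*

*(b) Suppose that Assumption 2 holds at a fixed $p$, and let $\gamma=\sqrt{2V/(n\delta)}$. For any logger, $U=\inf\{y\ge0:\widehat F(y)\ge p-\gamma\}+3\gamma/m$ lies in $[Q_p,Q_p+3\gamma/m]$ with probability at least $1-\delta$.*

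*Proofs.* See Section D.3. Proposition 1 uses standard arguments and is included to mark the scope of Theorem 2.

## D Proofs

### D.1 Proof of Theorem 2

*Proof idea.* We draw a random environment and a random logger that holds a secret sign $\zeta$. The logger runs one stage per label and walks down one tree in each stage. The walks select a threshold at which $F$ is displaced in the direction $\zeta$, yet the unordered records of all stages are jointly independent of $\zeta$. We first use Poisson numbers of rounds and then embed the construction in exactly $n$ rounds.

**Step 1: Parameters.** Set $D_r=\lfloor\ell_r/32\rfloor\ge\ell_r/64$. Going downward, define

$$R_k=2^{D_{k+1}}\ \ (1\le k<r),\qquad R_0=1,\qquad D_k=4(2^{D_{k+1}}-1)R_k\ \ (0\le k<r).$$

If $D_{k+1}\le\ell_{k+1}/32$, then $D_k\le2^{4D_{k+1}}\le\ell_k^{1/8}\le\ell_k/32$. By induction, $D_r\le\dots\le D_0\le\Gamma^{1/8}$.

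Put $N_k=4^kR_0\cdots R_{k-1}$ and $\Pi=R_0\cdots R_{r-1}=4^{-r}N_r$. Since $D_k\le4R_k^2$ for $1\le k<r$,

$$N_k^2D_k\le N_r^2D_r\qquad(1\le k\le r).\tag{3}$$

Let

$$M=\lceil D_0/\alpha\rceil\le2\Gamma^{1/4},\quad \nu=100rn,\quad f=\frac1{20r^2},\quad h_k=\frac f{D_k},\quad \tau=\frac{4^{-r}}{80r}.$$

Choose a rational $\epsilon\in[\epsilon_0/2,\epsilon_0]$, where

$$\epsilon_0=\frac{\tau}{2N_r}\sqrt{\frac{fV}{\nu D_r}},$$

and put $\beta=M\epsilon$. Using $N_r\ge4$, $f\nu=5n/r$ and $\Gamma\le n/V$, we obtain

$$\beta\le\frac\beta{h_k}=\frac{\epsilon MD_k}{f}\le\frac{\tau\sqrt r}4\,\Gamma^{3/8}\sqrt{\frac Vn}\le\frac14 .\tag{4}$$

**Step 2: Trees and the environment.** For $1\le k\le r$, let $T_k$ be a complete binary tree of depth $D_k$. Its internal nodes are the *nodes of level $k$*. The edges leaving a node $v$ are $(v,-1)$ and $(v,+1)$.

A depth-first tour of $T_k$ crosses each edge once downward and once upward, in $4(2^{D_k}-1)$ steps. Repeating each step $R_{k-1}$ times gives a list of length $D_{k-1}$. If entry $j$ of the list crosses $(v,b)$, define its *owner* to be $o_{k-1}(j)=v$. Set $\chi_{k-1}(j)=b$ for a downward crossing and $\chi_{k-1}(j)=-b$ for an upward one. Level $r+1$ has a single node $*$, and $o_r(j)=*$ and $\chi_r(j)=1$ for all $j\le D_r$.

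Let $(v_1,b_1),(v_2,b_2),\dots$ be a path from the root of $T_k$. Let $J'$ be the last entry of the downward crossing of $(v_J,b_J)$. Edges crossed twice cancel, so for any real numbers $x_v$,

$$\sum_{j\le J'}\chi_{k-1}(j)\,x_{o_{k-1}(j)}=R_{k-1}\sum_{j\le J}b_jx_{v_j}.\tag{5}$$

Give all nodes of all levels independent uniform signs $\mu_v$. Write

$$\zeta=\mu_*,\qquad a_{k,j}=\chi_k(j)\mu_{o_k(j)},\qquad \sigma_i=a_{0,i}.$$

Cut $[0,1]$ into $M$ equal cells. Number the top $D_0$ cells $1,\dots,D_0$ from left to right; they lie in $[1-\alpha,1]$. Put $\sigma_i=0$ for the other cells.

Each context has a cell as its *type*, and a fraction $(1+\beta\sigma_i)/M$ of the contexts have type $i$. Action 1 gives a loss uniform on that cell. Action 0 gives loss 0. The target always takes action 1, so its density on cell $i$ is $1+\beta\sigma_i$, as the theorem requires.

Take at least $50n^2$ contexts, choosing their number so that all the rational fractions used here and in Step 3 can be realized. Finally, rename the contexts by an independent uniform permutation. The logger is given this permutation and all the signs.

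**Step 3: A virtual log.** Stage $k=1,\dots,r$ produces a root-to-leaf path $(v_{k,j},b_{k,j})_{j\le D_k}$ in $T_k$. Each node has a set of cells, defined by

$$\mathcal C(v)=o_0^{-1}(v)\ \text{ at level }1,\qquad \mathcal C(v)=\bigcup_{j:\,o_{k-1}(j)=v}\mathcal C(v_{k-1,j})\ \text{ at level }k\ge2.$$

At level $k\le r$ these sets are disjoint and have size $N_k$. The sum of $\sigma_i$ over each of them is zero. Call $U_v=(\mu_v,(\sigma_i)_{i\in\mathcal C(v)})$ the *state* of $v$.

We also define a transcript $H_k$, starting from the empty $H_0$. Stage $k$ has $D_k$ successive phases. Phase $j$ takes place at $v=v_{k,j}$ and has a $\mathrm{Poisson}(\nu h_k)$ number of *active* rounds.

In this phase, for each $i\in\mathcal C(v)$, the logger marks a set of type-$i$ contexts of total probability $(1/2+\beta\sigma_i/h_k)/M$. This is possible by (4). It takes action 1 with probability $1/\omega_k$ on marked contexts, where $\omega_k=VM/N_k$, and with probability one elsewhere.

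We have $V\le\omega_k\le VM/4\le W$. The marked contexts have total probability $N_k/(2M)$, so the conditional second moment is at most $1+V/2\le V$. Thus Assumption 1 holds.

Let $z_v$ count, cell by cell, the marked rounds of the phase in which action 1 was taken. Given the signs and the earlier phases, its coordinates are independent Poisson variables with means

$$\frac{\nu h_k}{M\omega_k}\Big(\frac12+\frac{\beta\sigma_i}{h_k}\Big),\qquad i\in\mathcal C(v).\tag{6}$$

Let $q_\pm$ be the mixture of the laws (6) under the conditional law of $U_v$ given $H_{k-1}$ and $\mu_v=\pm1$. The logger draws $e_v\in\{0,1\}$, equal to 1 with probability

$$\min\{q_+(z_v),q_-(z_v)\}\big/q_{\mu_v}(z_v).$$

It sets $\widetilde\mu_v=\mu_v$ if $e_v=1$, and otherwise lets $\widetilde\mu_v$ be a fresh uniform sign. It then follows the edge

$$b_{k,j}=a_{k,j}\,\widetilde\mu_v .$$

Stage $k$ also has a $\mathrm{Poisson}(\nu(1-f))$ number of *idle* rounds, in which nothing is marked. Their outcomes are never used by the logger.

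The transcript $H_k$ consists of $H_{k-1}$, the new path, the pairs $(z_v,e_v)$ for nodes on it, and the states $U_v$ of all level-$k$ nodes off it.

**Step 4: The transcript is independent of the secret sign.**

**Lemma 1.** *For each $k\le r$, the following hold.*

*(a) Given $H_{k-1}$, the states of level $k$ and the signs of higher levels are mutually independent, and every sign of level at least $k$ is uniform.*

*(b) Given $H_{k-1}$, the path of stage $k$ is uniform. Also, $\mathbb P(e_{v_{k,j}}=0)\le\tau$ for each $j$.*

*(c) $H_k$ is independent of the signs of levels above $k$.*

*Proof.* Part (a) is clear for $k=1$. We assume (a) for $k$ and prove (b), (c), and (a) for $k+1$. Condition on $H_{k-1}$ throughout.

Poisson laws with means $s$ and $s'$ have Hellinger affinity $\exp(-(\sqrt s-\sqrt{s'})^2/2)$. Hence product Poisson laws satisfy $\mathrm{TV}^2\le\sum_i(\sqrt{s_i}-\sqrt{s_i'})^2$. Also, $(\sqrt{1/2+x}-\sqrt{1/2-x})^2\le4x^2$. By (3), any two laws of the form (6) therefore satisfy

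$$\mathrm{TV}^2\le N_k\frac{\nu h_k}{M\omega_k}\frac{4\beta^2}{h_k^2}=\frac{4\nu N_k^2D_k\epsilon^2}{fV}\le\tau^2 .$$

By convexity, $\mathrm{TV}(q_+,q_-)\le\tau$.

Each node is visited at most once. We may therefore generate $(z_v,e_v,\widetilde\mu_v)$ in advance for every level-$k$ node without changing the law of the walk. By (a), the tuples $(U_v,z_v,e_v,\widetilde\mu_v)$ are independent of one another and of the higher signs. For either sign $s$,

$$\mathbb P(\mu_v=s,\ z_v=z,\ e_v=1)=\tfrac12\min\{q_+(z),q_-(z)\}.$$

It follows that $\mathbb P(e_v=0)\le\tau$, and that $\widetilde\mu_v$ is uniform and independent of $(z_v,e_v)$.

Now fix the higher signs. A given path $(v_j,b_j)_j$ occurs exactly when $\widetilde\mu_{v_j}=a_{k,j}b_j$ for all $j$. So a given value of the new part of $H_k$ has probability

$$\prod_{j\le D_k}\tfrac12\,\mathbb P\big(z_{v_j}=z_j,\ e_{v_j}=e_j\big)\prod_{v\text{ off the path}}\mathbb P(U_v=u_v).$$

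This proves (b). The expression does not involve the higher signs, which proves (c).

The event just considered is a product over nodes. Hence, given $H_k$ and the higher signs, the states on the path are independent. The law of $U_{v_j}$ involves the higher signs only through $a_{k,j}$, and so only through the sign of the owner $o_k(j)$. Grouping the positions $j$ by owner and using (c) gives (a) for $k+1$. ∎

**Step 5: The unordered records add nothing to the transcript.** Delete the contexts and consider the multiset of records of stage $k$. Apart from the uniform positions of the losses within their cells, it is determined by the vectors $z_{v_{k,j}}$, the number of action-0 records, and the number of unmarked records in each cell.

Within a phase, the counts of different combinations of type, mark and action are independent Poisson variables. Later policies depend on the rounds of that phase only through $z_v$. Therefore, given all signs, all vectors $z_v$ and all the logger's auxiliary coins, the remaining counts of all stages are independent Poisson variables. We compute their means.

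* The number of action-0 records has mean $\nu f(1-1/\omega_k)N_k/(2M)$.
* If $i\in\mathcal C(v_{k,j})$ for some $j$, the number of unmarked records in cell $i$ has mean
$$\frac\nu M\left[1+\beta\sigma_i-h_k\Big(\frac12+\frac{\beta\sigma_i}{h_k}\Big)\right]=\frac\nu M\Big(1-\frac{h_k}2\Big).\tag{7}$$
* For any other cell the mean is $\nu(1+\beta\sigma_i)/M$. Such a cell either has $\sigma_i=0$ or belongs to an off-path node of some level at most $k$. In both cases $H_k$ determines $\sigma_i$.

All these means are functions of $H_r$. By Lemma 1(c), the transcript $H_r$ and the $r$ multisets are jointly independent of $\zeta$.

**Step 6: The secret sign displaces the CDF.** Put $\mu_*^\circ=\zeta$. For $k=r,\dots,1$, set

$$\mu^\circ_{v_{k,j}}=b_{k,j}\,\chi_k(j)\,\mu^\circ_{o_k(j)},$$

and set $\mu_v^\circ=0$ off the path. Let $\sigma_i^\circ=\chi_0(i)\mu^\circ_{o_0(i)}$. Say that a node or cell *survives* if its value is nonzero.

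The surviving cells are the $D_rN_r$ cells of $\bigcup_j\mathcal C(v_{r,j})$. Each lies in $\mathcal C(v)$ for exactly one surviving node $v$ at each level $k\le r$. Call it *faulty* if $e_v=0$ for one of these nodes. When $e_{v_{k,j}}=1$, the choice of edge gives $\mu_{v_{k,j}}=b_{k,j}\chi_k(j)\mu_{o_k(j)}$. Downward induction then shows that $\sigma_i=\sigma_i^\circ$ for every surviving cell that is not faulty.

Whether $v_{k,j}$ survives depends only on the paths of later stages. By Lemma 1(b), these paths are independent of $H_k$, and hence of $e_{v_{k,j}}$. The expected number of faulty cells is therefore at most $r\tau D_rN_r=D_r\Pi/80$. With probability at least $19/20$, there are at most $D_r\Pi/4$ of them.

Let $J_r=D_r$. For $k=r,\dots,1$, let $J_{k-1}$ be the index $J'$ in (5) for the path of stage $k$ and $J=J_k$. Applying (5) to $\mu^\circ$ at each level gives

$$\sum_{i\le J_0}\sigma_i^\circ=\zeta D_r\Pi .$$

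Let $y^*$ be the right endpoint of cell $J_0$. Then $F(y^*)=y^*+\epsilon\sum_{i\le J_0}\sigma_i$. Let $\Phi$ be this expression with the surviving cells omitted from the sum. Both $y^*$ and $\Phi$ are functions of $H_r$. Each faulty cell changes the sum by at most 2, so with probability at least $19/20$,

$$\zeta\big(F(y^*)-\Phi\big)\ge\frac{\epsilon D_r\Pi}2\ge\frac{\tau4^{-r}}8\sqrt{\frac{fVD_r}\nu}\ge c^r\sqrt{\frac{V\ell_r}n}\tag{8}$$

for a universal $c>0$.

**Step 7: Embedding in $n$ labelled rounds.** We can renumber the labels and find successive disjoint time intervals $I_1,\dots,I_r$ such that $I_k$ contains at least a fraction $1/r$ of the rounds with label $k$. To do this, give empty labels empty intervals. For the others, end the $j$th interval at the first time that a label not yet chosen has completed a fraction $j/r$ of its rounds, and choose that label. At the previous endpoint, it had completed a fraction at most $(j-1)/r$.

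Let $s_k$ be the number of rounds with label $k$. Draw all the Poisson numbers of virtual rounds in advance, and select a uniform subset of $s_k$ rounds from stage $k$. Two things can go wrong.

* A stage may have too few rounds. By Chebyshev's inequality, this has total probability at most $r\nu/(\nu-n)^2\le1/50$.
* More than $s_k/r$ of the rounds selected from stage $k$ may be active. Their expected number is at most $fs_k$, so by Markov's inequality this has total probability at most $r^2f=1/20$.

In either case, the real logger follows the target throughout. Otherwise, it plays the selected active rounds of stage $k$, in order, at rounds with label $k$ in $I_k$. It plays the selected idle rounds at the remaining rounds with that label. It simulates all unselected rounds from its private seed, which it can do because it knows the environment. Every real policy depends only on the seed and on earlier real rounds, so this logger is admissible.

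The $n$ real contexts are distinct except with probability $1/50$. When they are distinct, the random renaming makes their names a uniform tuple of distinct contexts, independent of the process before renaming.

Consequently, outside an event of probability $1/50+1/20+1/50=0.09$, the real labelled log equals an ideal log. The ideal log is obtained by subsampling the multisets of Step 5 uniformly and attaching independent, distinct context names. It takes a default value if some multiset is too small.

**Step 8: Conclusion.** When $\widehat F$ is computed from the ideal log, $\widehat F(y^*)-\Phi$ is independent of $\zeta$ by Step 5. Hence $\zeta(\widehat F(y^*)-\Phi)\le0$ with probability at least $1/2$. By (8) and Step 7, the error of the real estimator at $y^*\in[1-\alpha,1]$ is at least $c^r\sqrt{V\ell_r/n}$ with probability at least $0.5-0.05-0.09>1/3$. This probability is an average over admissible pairs of environment and logger, so one such pair attains it. ∎

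### D.2 Proof of Theorem 3

*Proof idea.* Block $k$ is used only on intervals that contain at most a fraction $1/K_k$ of its squared weights. For $k\ge2$, their endpoints lie in a grid fixed by earlier blocks. For $k<r$, the reduced variance pays for the union bound over the grid. Only the last block pays its union bound in full, and its grid has size $O(\ell_{r-1})$.

We use Freedman's inequality [12] in the following form. A sum $\Sigma$ of martingale differences bounded by $W$ in absolute value, with predictable variance $\langle\Sigma\rangle$, satisfies

$$\mathbb P\big(|\Sigma|>\sqrt{2vL}+WL,\ \langle\Sigma\rangle\le v\big)\le2e^{-L}.$$

Fix $\theta$ and write $P$ for its loss law.

**Lemma 2.** *Let $\mathcal J$ be a family of at most $J\ge1$ intervals, determined before block $k$. With probability at least $1-4Je^{-L}$, every $I\in\mathcal J$ with $\widehat S_k(I)\le\widehat S_k(\mathbb R)/K_k$ satisfies*

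$$|\widehat P_k(I)-P(I)|\le\sqrt{\frac{8VL}{n_kK_k}}+\frac{4WL}{n_k}.$$

*Proof.* Let $S(I)$ be the sum of the conditional expectations of the terms of $\widehat S_k(I)$. For $x\in[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Applying these to the terms divided by $W^2$ gives exponential supermartingales. By Markov's inequality, each of

$$\widehat S_k(\mathbb R)\le2n_kV+W^2L,\qquad S(I)\le2\widehat S_k(I)+2W^2L$$

fails with probability at most $e^{-L}$. When they hold, every interval in the statement has $S(I)\le v:=4n_kV/K_k+4W^2L$. By (1), $n_k(\widehat P_k(I)-P(I))$ is a martingale sum with predictable variance at most $S(I)$. Apply Freedman's inequality with this $v$, and take a union bound. ∎

Every interval $I=([y]_k,[y]_{k-1}]$ in (2) satisfies $\widehat S_k(I)\le\widehat S_k(\mathbb R)/K_k$. To see this, take the largest $j<K_k$ with $\widehat S_k((-1,[y]_{k-1}])\ge j\widehat S_k(\mathbb R)/K_k$. The corresponding point of $\mathcal G_k$ is at most $[y]_k$. So the cumulative squared weights at both endpoints of $I$ lie between $j\widehat S_k(\mathbb R)/K_k$ and $(j+1)\widehat S_k(\mathbb R)/K_k$.

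Fix $u\ge0$. Write $s=r-k$ and $L_k=C(\ell_k+s+u)$, with $C$ large. We claim that, except with probability $2^{-s-1}e^{-u}$, all intervals used by block $k$ satisfy

$$|\widehat P_k(I)-P(I)|\le C\sqrt{\frac{VL_k}{n_kK_k}}+C\frac{WL_k}{n_k}.\tag{9}$$

For $k\ge2$, this follows from Lemma 2 with $J=K_{k-1}^2$, because $\log_2K_{k-1}\le5+4s+\ell_k$.

For $k=1$, replace $Y_t$ in the analysis by

$$F(Y_t-)+\xi_t\big(F(Y_t)-F(Y_t-)\big),$$

where the $\xi_t$ are independent uniform variables. This transform is uniform under the target law. On records with positive weight, it almost surely turns each event $Y_t\in(y,y']$ into membership of $(F(y),F(y')]$. We may therefore take $P$ to be Lebesgue measure on $[0,1]$.

Let $d=\lceil\log_2(\Gamma K_1)\rceil\le C(\ell_1+r)$. Lemma 2 handles intervals with endpoints in $2^{-d}\mathbb Z$. For finer scales $i\ge0$, put

$$b_i=W(L_1+2i)/n_1,\qquad a_i=\sqrt{2^{-d-i}b_i}.$$

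By (1), a dyadic interval of length $2^{-d-i}$ has predictable variance at most $n_1W2^{-d-i}$. By Freedman's inequality, all such intervals have error at most $\sqrt2a_i+b_i$, except with probability

$$\sum_{i\ge0}2^{d+i+1}e^{-L_1-2i}\le3\cdot2^de^{-L_1}.$$

Let $i^*$ be the first $i$ with $2^{-d-i}\le b_i$. Any interval is a disjoint union of:

* one possibly empty interval with endpoints in $2^{-d}\mathbb Z$;
* at most two dyadic intervals of each length $2^{-d-i}$, for $1\le i\le i^*$;
* at most two pieces, each contained in a dyadic interval of length $2^{-d-i^*}$.

The first part inherits the bound on $\widehat S_1$, so Lemma 2 applies to it. By monotonicity, each piece of the last kind has error at most $4b_{i^*}$.

We have $b_i\le a_i$ for $i<i^*$, and $a_{i^*}\le b_{i^*}$. If $i^*>0$, then $b_{i^*}\le3b_{i^*-1}\le3a_{i^*-1}$. Since $\sum_ia_i\le Ca_0$, the parts of the last two kinds have total error at most $C(a_0+b_0)$. Finally, $a_0^2\le VL_1/(n_1K_1)$ because $W\le V\Gamma$. This proves (9) for $k=1$.

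The intervals in (2) partition $(-1,y]$, so the error of $\widehat F$ is at most the sum of the bounds (9). Recall that $n_k\ge n2^{-s-2}$. For $k<r$, we have $L_k/K_k\le C16^{-s}(1+s+u)$, so the square-root term is at most $C2^{-s}\sqrt{V(1+u)/n}$. For $k=r$, it is at most $C\sqrt{V(\ell_r+u)/n}$. Thus, with probability at least $1-e^{-u}$,

$$\|\widehat F_\theta-F_\theta\|_\infty\le C\sqrt{\frac{V(\theta)(\ell_r+u)}n}+C\frac{2^rW(\ell_1+r+u)}n.\tag{10}$$

The estimator does not depend on $u$. Let $u_\theta$ be the least $u\ge0$ for which (10) holds. Then $\mathbb P(u_\theta>u)\le e^{-u}$, so $\mathbb Ee^{u_\theta/2}\le2$. By Fubini's theorem and Markov's inequality, $\mathbb E_{\rho_0}e^{u_\theta/2}\le2/\delta$ with probability at least $1-\delta$.

On this event, the change-of-measure inequality $\mathbb E_\rho g\le\mathrm{KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}e^g$ [13] gives $\mathbb E_\rho u_\theta\le2L_\rho$ for every $\rho$. Average (10) at $u=u_\theta$ and apply the Cauchy–Schwarz inequality. ∎

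### D.3 Proofs of the remaining statements

*Proof idea.* The corollaries follow by converting between CDF and quantile errors and comparing the two main bounds. Proposition 1 uses a maximal inequality in part (a) and two fixed thresholds in part (b).

**Corollary 1.** Under Assumption 2, $Q_p=\inf_{y\in[0,B]}\{y+(p-F(y))_+/m\}$, with the infimum attained at $y=Q_p$. This expression is $1/m$-Lipschitz in $F$ for the supremum norm, which gives (a).

For (b), define

$$\widehat F(y)=\sup\big(\{1-\alpha\}\cup\{p\in(1-\alpha,1):\widehat Q_p\le y\}\big).$$

If all quantile errors are at most $e$, then $F(y-e)\le\widehat F(y)\le F(y+e)$ for $y\ge1-\alpha$. The density is at most $3/2$, so the CDF error there is at most $3e/2$. Apply Theorem 2. The density lower bound gives Assumption 2 with $m=1/2$. ∎

**Corollary 2.** Since $n\ge V\Gamma^3\ge W$, Theorem 2 gives the lower bound in Theorem 1. For the upper bound, apply Theorem 3 to one policy with $\delta=1/4$ and $r'=\min\{r,\log^*\Gamma\}$ blocks. Then $\ell_{r'}=\ell_r$ and $2^{r'}\le2\Gamma\le n$. The second term of the radius is at most

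$$C\,2^{r'}(\ell_1+r')\,\Gamma^{-1/2}\sqrt{V/n}\le C\sqrt{V/n}.$$

This proves Theorem 1 and shows that $\log^*\Gamma$ labels suffice.

Conversely, suppose $\mathcal E_r\le C_0\sqrt{V/n}$. Theorem 2 forces $\ell_r\le\max\{64,C_0^2c^{-2r}\}$. Hence

$$\log^*\Gamma\le r+\log^*\ell_r\le r+\log^*r+O(1),$$

and $r\ge(1-o(1))\log^*\Gamma$. ∎

**Proposition 1.** In (a), the records are independent. Symmetrization bounds the expected error by $\frac2n\mathbb E\sup_y|\sum_t\eta_tw_t\mathbb 1\{Y_t\le y\}|$, where the $\eta_t$ are independent uniform signs. Condition on the records and sort them by loss. Doob's $L^2$ inequality bounds the conditional expected supremum by $2(\sum_tw_t^2)^{1/2}$. Jensen's inequality gives the claim.

In (b), let $y_0=Q_p-3\gamma/m$. By (1) and Chebyshev's inequality, $|\widehat F-F|\le\gamma$ at both $y_0$ and $Q_p$ with probability at least $1-\delta$. On this event $\widehat F(Q_p)\ge p-\gamma$, so $U\le Q_p+3\gamma/m$. If $y_0<0$, then $U\ge Q_p$ trivially. Otherwise, Assumption 2 gives $\widehat F(y_0)\le p-2\gamma$, and monotonicity of $\widehat F$ gives $U\ge Q_p$. ∎
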